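\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\reals}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\mc}{\mathcal}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\ea}{\epsilon_{\mathrm a}}
\newcommand{\er}{\epsilon_{\mathrm r}}
\newcommand{\Acik}{A\c{c}{\i}kme\c{s}e}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Explicit Solutions of Multiparametric Mixed-integer Convex Programs Without Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that computes a feasible, $\epsilon$-suboptimal solution of a multiparametric mixed-integer convex program on a partition into closed simplices, whenever such a solution exists. The convergence theorem of Malyuta and \Acik{} requires the regions served by different integer assignments to overlap. We remove this requirement. Our algorithm terminates if and only if every jump of the optimal cost is smaller than the tolerance, and no method based on closed cells can do more. For $p$ parameters it returns $\mc O(\kappa^{p/2})$ cells, where the condition number $\kappa$ depends only on the optimal cost and the tolerance. For fixed $p$, the implied constant is polynomial in the number $N$ of integer assignments. The exponent $p/2$ is optimal and replaces an earlier exponent $\mc O(p^2)$. For an $L$-Lipschitz optimal cost, we also show that the smallest partition has worst-case size of order $\sqrt N(L/\epsilon)^{p/2}$ as $\epsilon\to0$.
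\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{xplicit} model predictive control (MPC) replaces on-line optimization by the evaluation of a stored function of the state. This is especially useful for hybrid systems, whose control laws are defined by mixed-integer convex programs (MICPs) \cite{BM}. We determine exactly when a multiparametric MICP has a suboptimal solution on finitely many closed simplices, and we give an algorithm that finds one in every such case.

Exact and suboptimal explicit solutions are available for linear or quadratic costs with polyhedral constraints \cite{Borrelli,Axehill}. For general convex programs, one interpolates optimal solutions over simplices \cite{BF} or fits affine laws over boxes \cite{Johansen}. Integer variables add a difficulty. Each integer assignment is feasible on its own convex set of parameters, which may have a curved boundary, and each cell must fit inside one such set.

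The strongest convergence result that we know for general conic MICPs is due to Malyuta and \Acik{} \cite[Theorem~3]{MA}, building on \cite{MACB}. Their bisection method terminates under \emph{positive overlap}: there is a radius $\gamma>0$ such that every ball of that radius is served, to within the tolerance, by a single integer assignment. Their depth bound gives $\psi^{\mc O(p^2)}$ cells, where $p$ is the number of parameters and $\psi\ge1/\gamma$. Positive overlap fails for piecewise affine dynamics as soon as a mode boundary crosses the parameter set, even if the optimal cost is constant.

We improve both convergence and complexity. First, our algorithm terminates if and only if the jumps of the optimal cost are smaller than the tolerance (Theorem~\ref{thm:conv}). This condition is strictly weaker than positive overlap, and it is necessary for a solution to exist at all. Second, we bound the cell count with the optimal exponent $p/2$ and with no dependence on the overlap (Theorem~\ref{thm:size}), while keeping on-line evaluation polynomial (Theorem~\ref{thm:eval}). Theorem~\ref{thm:sharp} finds the sharp dependence of the smallest partition on the number of integer assignments at high accuracy.

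The proofs use several ideas from convex geometry. Hoffman \cite{Hoffman} showed that finitely many closed convex sets covering a polytope can be shrunk to polytopes that still cover it. Explicit versions for up to three sets appear in \cite{KMM}. We need computable vertices and a bound on their number, and obtain them by choosing a point in each intersection, as in proofs of the nerve theorem \cite{BKRR}. For a single convex body, the exponent $p/2$ goes back to \cite{Dudley,BI}, and was extended to the total number of faces in \cite{AAFM}. From this line of work we borrow Macbeath regions, their pairing with polar regions \cite{AFMarea}, and hierarchical search \cite{AFMquery,AM}. Our volume estimate uses the logarithmic Laplace transform in the manner of Klartag \cite{Klartag}.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:alg} describes the algorithm. Convergence and complexity are proved in Section~\ref{sec:prop}. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} lists open questions.

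\textit{Notation}: $\|\cdot\|$ is the Euclidean norm and $\ball$ is its closed unit ball. We write $\co$ for convex hull, $\vol$ for volume and $\mc V(\mc R)$ for the vertex set of $\mc R$. A \emph{partition} of a polytope is a finite family of full-dimensional closed polytopes with disjoint interiors whose union is that polytope. It need not be face-to-face. The positive constants $c_p$ and $C_p$ depend only on $p$ and may change from line to line.

\section{Problem Formulation}\label{sec:problem}

We consider the problem class of \cite{MA}:
\begin{equation}\label{eq:P}
\begin{aligned}
V^*(\theta)=\min_{x,\delta}~&f(\theta,x,\delta)\quad\text{s.t.}\\
&g(\theta,x,\delta)=0,\quad h(\theta,x,\delta)\in\mc K.
\end{aligned}\tag{P$_\theta$}
\end{equation}
Here $\theta\in\reals^p$, $x\in\reals^n$, and $\delta\in\{0,1\}^m$ is called the \emph{commutation}. For fixed $\delta$, the function $f$ is finite and convex, and $g$ and $h$ are affine. The set $\mc K$ is a convex cone. Let $V_\delta^*(\theta)$ be the optimal cost with $\delta$ fixed, equal to $+\infty$ where that problem is infeasible. Each $V_\delta^*$ is convex, and $V^*=\min_\delta V_\delta^*$.

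The parameter ranges over a full-dimensional polytope $\Theta$ on which \eqref{eq:P} is feasible. We translate and scale so that $0\in\Theta$ and $\Theta$ has diameter one. Let $\Delta$ be the set of commutations that are feasible somewhere in $\Theta$. Put $N=|\Delta|\le2^m$, and let $\bar N$ be $N$ plus the number of facets of $\Theta$.

\begin{assumption}\label{as:closed}
For each $\delta\in\Delta$, the function $V_\delta^*$ is lower semicontinuous on $\Theta$, and its defining minimum is attained wherever the problem is feasible.
\end{assumption}

This assumption is in force throughout. It holds, for example, if $\mc K$ is closed and, for every $c$, the feasible points with $\theta\in\Theta$ and $f\le c$ form a bounded set. The convergence proof in \cite{MA} likewise uses attainment and continuity of $V_\delta^*$.

Given absolute and relative tolerances $\ea,\er\ge0$, set
\[
T(v)\triangleq v+\max\{\ea,\er v\},\quad
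\epsilon_0\triangleq\max\{\ea,\er\min_\Theta V^*\}.
\]
The function $T$ is convex, continuous and increasing, and we put $T(+\infty)=+\infty$. A feasible point is \emph{$\epsilon$-suboptimal} at $\theta$ if its cost is less than $T(V^*(\theta))$. We require $\epsilon_0>0$, since otherwise there is no such point at a minimizer of $V^*$.

\begin{definition}\label{def:cert}
Let $\mc R\subseteq\Theta$ be a closed $p$-simplex at whose vertices $V_\delta^*$ is finite, and let $\bar V_\delta$ be the affine function with these vertex values. The cell $(\mc R,\delta)$ is \emph{certified} if
\begin{equation}\label{eq:cert}
\bar V_\delta(\theta)<T(V^*(\theta))\quad\text{for all }\theta\in\mc R.
\end{equation}
\end{definition}

Condition \eqref{eq:cert} is exactly the test by which the algorithm of \cite{MA} accepts a cell. Our goal is therefore the same output, a partition of $\Theta$ into certified cells.

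\section{Explicit Solution of \eqref{eq:P}}\label{sec:alg}

\subsection{Suboptimal Map Computation}

The algorithm makes a sequence of \emph{trials}. A trial takes numbers $L\ge\eta>0$ and a full-dimensional polytope $\mc X\subseteq\Theta$. It builds a piecewise affine cost budget below $T(V^*)$ and then looks for cells that meet the budget. As in \cite{MA}, computations are taken to be exact. We use only polyhedral operations and convex programs, and count the evaluation of an optimal value together with a subgradient as one program.

\emph{Step 1: regularization.} For $\delta\in\Delta$ and $\theta\in\reals^p$, form the Lipschitz envelope
\begin{equation}\label{eq:U}
U_\delta(\theta)\triangleq\min_{\theta'\in\Theta}\big\{T(V_\delta^*(\theta'))+L\|\theta-\theta'\|\big\}.
\end{equation}
It is finite, convex and $L$-Lipschitz. Moreover, $U\triangleq\min_\delta U_\delta$ satisfies $U\le T(V^*)$ on $\Theta$. Let $\omega(\theta)$ equal $\|\theta\|^2$ on $4\ball$ and $8\|\theta\|-16$ elsewhere. Then
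\[
F\triangleq L\omega+\sum_{\delta\in\Delta}U_\delta
\]
is convex with Lipschitz constant $\Lambda\triangleq(N+8)L$. For $t>0$, define the Macbeath-type region
\[
\mc M_t(\theta)\triangleq\{u:F(\theta+u)+F(\theta-u)-2F(\theta)\le t\}.
\]
The second difference here is convex and even in $u$ and vanishes at $u=0$. Each summand of $F$ contributes a nonnegative amount to it, and the contribution of $\omega$ tends to infinity with $\|u\|$. Thus $\mc M_t(\theta)$ is compact, convex and symmetric, and
\begin{equation}\label{eq:basic}
\tfrac{t}{2\Lambda}\ball\subseteq\mc M_t(\theta)\subseteq\mc M_{2t}(\theta)\subseteq2\mc M_t(\theta).
\end{equation}
The quadratic part of $\omega$ also gives
\begin{equation}\label{eq:small}
\mc M_t(\theta)\subseteq\sqrt{t/L}\,\ball\quad\text{if }\theta\in\Theta,~t\le L.
\end{equation}

\emph{Step 2: the budget.} For $i=1,\dots,p$, take a nonzero linear form that vanishes on $u_1,\dots,u_{i-1}$, and let $u_i$ maximize it over $\mc M_t(\theta)$. Applying the $i$-th form to a point $\sum_js_ju_j\in\mc M_t(\theta)$ gives $|s_i|\le1+\sum_{j>i}|s_j|$, so $|s_i|\le2^{p-i}$. Hence $\mc Q_t(\theta)\triangleq\co\{\pm u_1,\dots,\pm u_p\}$ satisfies
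\begin{equation}\label{eq:cross}
\mc Q_t(\theta)\subseteq\mc M_t(\theta)\subseteq2^p\mc Q_t(\theta).
\end{equation}
Cover $\mc X$ by \emph{patches} $\mc B_i=\theta_i+\frac1{16}\mc Q_t(\theta_i)$, choosing each $\theta_i\in\mc X$ outside all earlier patches. We call this the cover of \emph{level} $t$. It is finite by Lemma~\ref{lem:patch} below.

Take the cover of level $\eta$. Cut each $\mc X\cap\mc B_i$ by the facet hyperplanes of the earlier patches that meet $\mc B_i$, and keep the full-dimensional pieces that lie in no earlier patch. These pieces partition $\mc X$.

Let $a_{i,\delta}$ be a supporting affine function of $U_\delta$ at $\theta_i$. At $\theta_i+u\in\mc B_i$, the gap $U_\delta-a_{i,\delta}$ is nonnegative and at most the second difference of $U_\delta$, which is at most $\eta/16$. Split each piece of $\mc B_i$ into at most $N$ full-dimensional polytopes, called \emph{blocks}, on which $\ell\triangleq\min_\delta a_{i,\delta}-\eta/2$ is affine. On every block,
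\begin{equation}\label{eq:budget}
U-\eta\le\ell<U\le T(V^*).
\end{equation}

\emph{Step 3: witnesses.} For a block $\mc Y$, consider the compact convex sets
\[
\mc C_\delta\triangleq\{\theta\in\mc Y:V_\delta^*(\theta)\le\ell(\theta)\}.
\]
List the nonempty ones, together with the facets of $\mc Y$, as $\mc A_1,\dots,\mc A_k$. For a nonempty index set $I$ with $\bigcap_{i\in I}\mc A_i\ne\emptyset$, let $w_I$ be the point of least norm in this intersection. Compute the \emph{witness set}
\[
\mc W\triangleq\{w_I:1\le|I|\le p\}.
\]
Each witness solves a convex program that couples at most $p$ commutations. Cut $\mc Y$ by all hyperplanes affinely spanned by witnesses, and take the barycentric subdivision. Label each resulting simplex $\mc R$ with a $\delta$ such that $\mc V(\mc R)\subseteq\mc C_\delta$, if there is one. The trial \emph{succeeds} if every simplex of every block receives a label.

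\begin{algorithm}[t]
\caption{Computation of a certified partition.}\label{alg}
\begin{algorithmic}[1]
\For{$s=0,1,2,\dots$}
\For{$j=0,\dots,s$}
\State $L\gets2^j\epsilon_0$, \ $\eta\gets2^{-s}L$
\State Run Steps 1--3 with $\mc X=\Theta$
\If{the trial succeeds}
\State \Return the labeled simplices
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} searches over $L$ and $\eta$, so it needs no prior knowledge of the regularity of $V^*$.

\begin{theorem}\label{thm:sound}
A successful trial partitions $\mc X$ into certified cells.
\end{theorem}
\begin{proof}
The simplices partition $\mc X$ by construction. If $\mc R$ has label $\delta$, the affine functions $\bar V_\delta$ and $\ell$ satisfy $\bar V_\delta\le\ell$ at the vertices, hence on all of $\mc R$. Now \eqref{eq:budget} gives \eqref{eq:cert}.
\end{proof}

\subsection{Explicit Implementation}

We use the interpolation rule of \cite{BF,MA}. For each cell $(\mc R,\delta)$, store a vector $x_j^*$ attaining $V_\delta^*(v_j)$ at each vertex $v_j$. If $\theta\in\mc R$ has barycentric coordinates $\alpha_j$, return $\delta$ and
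\begin{equation}\label{eq:law}
\hat x(\theta)=\sum\nolimits_j\alpha_jx_j^*.
\end{equation}
By convexity this point is feasible and costs at most $\bar V_\delta(\theta)$, so it is $\epsilon$-suboptimal. To find $\mc R$ quickly, we also store the covers of levels $\eta,2\eta,\dots,2^\tau\eta$, where $\tau=\lceil\log_2(\Lambda/\eta)\rceil$.

\section{Properties}\label{sec:prop}

\subsection{Convergence}

The two quantities that govern convergence depend on the problem only through $V^*$ and the tolerances.

\begin{definition}
Let $V^+(\theta)$ be the limit, as $r\downarrow0$, of the supremum of $V^*$ over $\Theta\cap(\theta+r\ball)$. The \emph{jump condition} is
\begin{equation}\label{eq:jump}
V^+(\theta)<T(V^*(\theta))\quad\text{for all }\theta\in\Theta.
\end{equation}
\end{definition}

\begin{definition}
A pair $(L,\eta)$ with $L\ge\epsilon_0$ and $\eta>0$ is \emph{admissible} if, for all $\theta,\theta'\in\Theta$,
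\begin{equation}\label{eq:adm}
V^*(\theta)+\eta\le T(V^*(\theta'))+L\|\theta-\theta'\|.
\end{equation}
The \emph{condition number} $\kappa$ is the infimum of $L/\eta$ over admissible pairs, or $+\infty$ if there are none.
\end{definition}

Taking $\theta=\theta'$ to be a minimizer of $V^*$ shows that $\eta\le\epsilon_0$, so $\kappa\ge1$. The first lemma, a quantitative form of Hoffman's theorem, takes the place of the overlap assumption.

\begin{lemma}\label{lem:witness}
Step 3 divides a block $\mc Y$ into at most $2^pk^{p^3}$ simplices. If the sets $\mc C_\delta$ cover $\mc Y$, then
\begin{equation}\label{eq:cover}
\mc Y=\bigcup\nolimits_\delta\co(\mc W\cap\mc C_\delta)
\end{equation}
and every simplex receives a label.
\end{lemma}
\begin{proof}
There are at most $k^p$ witnesses, so they span at most $k^{p^2}$ hyperplanes. These include the facet hyperplanes of $\mc Y$, because every vertex of $\mc Y$ is the intersection of some $p$ facets. A simplex of the barycentric subdivision corresponds to a chain of faces of dimensions $0,\dots,p$. An ordered list of $p$ hyperplanes determines the affine hulls of these faces. Given the hulls, each face leaves at most two choices for the next. This proves the count.

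Next we show that $w_I\in\mc W$ even when $|I|>p$. This is clear if $w_I=0$. Otherwise the sets $\mc A_i$, $i\in I$, and the open ball $\{\|\theta\|<\|w_I\|\}$ have empty intersection. By Helly's theorem, so do at most $p+1$ of them, and the ball must be one of these. The others are indexed by a set $J\subseteq I$ with $1\le|J|\le p$. Then $w_I$ has least norm in $\bigcap_{i\in J}\mc A_i$, so $w_I=w_J$.

Now suppose that the $\mc C_\delta$ cover $\mc Y$. For each subfamily of the $\mc A_i$ with empty intersection, the largest distance from $\theta$ to a member has a positive minimum over $\theta\in\mc Y$. Choose $\rho>0$ below all these minima. For $\theta\in\mc Y$ and $0\le r\le\rho$, the index set
\[
I(\theta,r)\triangleq\{i:\dist(\theta,\mc A_i)\le r\}
\]
is then nonempty, and the sets that it indexes have a common point. Define $\phi:\mc Y\to\mc Y$ by
\[
\phi(\theta)\triangleq\frac1\rho\int_0^\rho w_{I(\theta,r)}\,dr.
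\]
The sets $I(\theta,r)$ and $I(\theta',r)$ differ only for $r$ in a set of measure at most $k\|\theta-\theta'\|$, so $\phi$ is continuous. If $\theta\in\mc A_i$, then $i\in I(\theta,r)$ for all $r$. Therefore
\begin{equation}\label{eq:carrier}
\phi(\mc A_i)\subseteq\co(\mc W\cap\mc A_i).
\end{equation}

In particular, $\phi$ maps every facet into itself. Its restriction to $\partial\mc Y$ is thus homotopic to the identity within $\partial\mc Y$, along straight lines. If $\phi$ missed an interior point, radial projection from that point would extend this restriction to a continuous map $\mc Y\to\partial\mc Y$. That is impossible, since a sphere is not contractible. The image of $\phi$ is compact, so $\phi$ is onto, and \eqref{eq:carrier} yields \eqref{eq:cover}.

The full-dimensional hulls in \eqref{eq:cover} already cover $\mc Y$, since their union is closed and dense. Their facet hyperplanes are among the cuts of Step 3. Hence each simplex lies in one of these hulls, and so in some $\mc C_\delta$.
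\end{proof}

\begin{lemma}\label{lem:patch}
Let $\beta=2^{-p-9}$. The cover of level $t$ has the following properties.
\begin{enumerate}
\item[(a)] It has at most $(1+2\Lambda/(\beta t))^p$ patches.
\item[(b)] If $t\le L$, the number of patches is at most
\[
C_p\int_{\mc X+\sqrt{t/L}\,\ball}\frac{d\theta}{\vol\mc M_t(\theta)}.
\]
\item[(c)] Any patch of level $t$ or $2t$ meets at most $(64/\beta)^p=2^{\mc O(p^2)}$ of its patches.
\end{enumerate}
\end{lemma}
\begin{proof}
We first prove that, for $y\in\theta+\frac1{16}\mc M_t(\theta)$,
\begin{equation}\label{eq:slow}
\tfrac14\mc M_t(\theta)\subseteq\mc M_t(y)\subseteq4\mc M_t(\theta).
\end{equation}
Take a subgradient $\xi_0$ of $F$ at $\theta$ and put
\begin{equation}\label{eq:b}
b(u)\triangleq F(\theta+u)-F(\theta)-\xi_0\tr u.
\end{equation}
This function is convex and nonnegative, with $b(0)=0$. It is at most $t$ on $\mc M_t(\theta)$, hence at most $t/2$ on $\frac12\mc M_t(\theta)$. For $u,v\in\frac14\mc M_t(\theta)$ we get $b(v+u)+b(v-u)-2b(v)\le t$. Thus the first inclusion holds whenever $y-\theta\in\frac14\mc M_t(\theta)$. If $y-\theta\in\frac1{16}\mc M_t(\theta)$, it follows that $\theta-y\in\frac14\mc M_t(y)$. Exchanging the two points gives the second inclusion.

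Write $\mc M_i=\mc M_t(\theta_i)$, and call $\theta_i+\beta\mc M_i$ the \emph{core} of $\mc B_i$. Suppose that cores $i<j$ meet. Applying \eqref{eq:slow} at a common point gives $\mc M_j\subseteq16\mc M_i$. By \eqref{eq:cross},
\[
\theta_j-\theta_i\in17\beta\mc M_i\subseteq\tfrac1{16}\mc Q_t(\theta_i),
\]
contrary to the choice of $\theta_j$. Hence the cores are disjoint. Each contains a ball of radius $\beta t/(2\Lambda)$ centered in $\ball$, which proves (a). By \eqref{eq:slow}, the integral of $1/\vol\mc M_t$ over each core is at least $(\beta/4)^p$. Together with \eqref{eq:small}, this proves (b).

For (c), suppose that $\theta+\frac1{16}\mc M$ meets $\mc B_j$, where $\mc M$ is $\mc M_t(\theta)$ or $\mc M_{2t}(\theta)$. Applying \eqref{eq:basic} and \eqref{eq:slow} at a common point gives $\frac1{32}\mc M\subseteq\mc M_j\subseteq16\mc M$. So core $j$ lies in $\theta+2\mc M$ and has volume at least $(\beta/32)^p\vol\mc M$. Disjointness of the cores gives the bound.
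\end{proof}

\begin{theorem}\label{thm:conv}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} terminates.
\item[(ii)] $\Theta$ has a partition into certified cells.
\item[(iii)] $\Theta$ is a finite union of closed sets, each carrying a fixed commutation and a continuous law $x(\theta)$ that is feasible and $\epsilon$-suboptimal on that set.
\item[(iv)] The jump condition \eqref{eq:jump} holds.
\item[(v)] $\kappa<\infty$.
\end{enumerate}
When they hold, the algorithm stops with $2^s\le4\kappa$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:sound} gives (i)$\Rightarrow$(ii), and \eqref{eq:law} gives (ii)$\Rightarrow$(iii).

(iii)$\Rightarrow$(iv). Take $\theta_k\to\theta$ in $\Theta$ with $V^*(\theta_k)\to V^+(\theta)$. A subsequence lies in one of the closed sets, which then contains $\theta$. The law on this set satisfies $V^*(\theta_k)\le f(\theta_k,x(\theta_k),\delta)$. By continuity,
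\[
V^+(\theta)\le f(\theta,x(\theta),\delta)<T(V^*(\theta)).
\]

(iv)$\Rightarrow$(v). The function $V^*$ is lower semicontinuous and, by \eqref{eq:jump}, locally bounded above. It is therefore bounded on $\Theta$. If no pair $(k\epsilon_0,\epsilon_0/k)$, $k=1,2,\dots$, is admissible, there are points with
\[
V^*(\theta_k)+\epsilon_0/k>T(V^*(\theta_k'))+k\epsilon_0\|\theta_k-\theta_k'\|.
\]
Boundedness forces $\|\theta_k-\theta_k'\|\to0$. Pass to a subsequence along which both points tend to some $\theta$. Lower semicontinuity gives $V^+(\theta)\ge T(V^*(\theta))$, contradicting \eqref{eq:jump}.

(v)$\Rightarrow$(i). Every trial is finite by Lemmas~\ref{lem:witness} and \ref{lem:patch}(a). If $(L,\eta)$ is admissible, then \eqref{eq:U} and \eqref{eq:adm} give $V^*\le U-\eta$ on $\Theta$. By \eqref{eq:budget}, $V^*\le\ell$ on every block, so the sets $\mc C_\delta$ cover the block. The trial then succeeds by Lemma~\ref{lem:witness}.

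Given any admissible pair, round $L$ up to $2^j\epsilon_0$ and $\eta$ down to $2^{-i}\epsilon_0$, with integers $i,j\ge0$. The pair remains admissible, its ratio grows by a factor less than four, and it is tried at $s=i+j$. Taking the infimum over admissible pairs gives $2^s\le4\kappa$.
\end{proof}

\begin{corollary}\label{cor}
Algorithm~\ref{alg} terminates whenever the overlap of \cite{MA} is positive. It also terminates for every tolerance whenever $V^*$ is continuous on $\Theta$, regardless of the overlap.
\end{corollary}
\begin{proof}
Under positive overlap, each $\theta$ has a neighborhood in $\Theta$ on which some $\delta$ satisfies $V_\delta^*<T(V^*)$. We may take this neighborhood to be a polytope. A finite convex function on a polytope is upper semicontinuous \cite[Theorem~10.2]{Rock}, so $V^+(\theta)\le V_\delta^*(\theta)<T(V^*(\theta))$. If $V^*$ is continuous, then $V^+=V^*<T(V^*)$.
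\end{proof}

\subsection{Complexity}

We bound the number of patches through a volume estimate that requires no smoothness.

\begin{lemma}\label{lem:vol}
For every $t>0$,
\[
\int_{\reals^p}\frac{d\theta}{(\vol\mc M_t(\theta))^2}\le C_p\Big(\frac\Lambda t\Big)^p.
\]
\end{lemma}
\begin{proof}
Let $F^*$ be the convex conjugate of $F$. Its domain lies in $\Lambda\ball$. Fix $\theta$, write $\mc M=\mc M_t(\theta)$, and put
\[
d(\xi)\triangleq F(\theta)+F^*(\xi)-\xi\tr\theta\ge0.
\]
The compact convex set $\mc G=\{\xi:d(\xi)\le t\}$ is the $t$-subdifferential of $F$ at $\theta$. With $b$ as in \eqref{eq:b}, its support function is \cite[Section~23]{Rock}
\[
\sigma(u)=\xi_0\tr u+\inf_{r>0}\frac{b(ru)+t}{r}.
\]
For $u\in\partial\mc M$ we have $b(u)+b(-u)=t$. The quotient is at least $t\ge b(u)$ when $r\le1$. By convexity it is also at least $b(u)$ when $r\ge1$. Hence $\sigma(u)+\sigma(-u)\ge t$ on $\partial\mc M$, which says that $\mc G-\mc G$ contains $t\mc M^\circ$, where $\mc M^\circ$ is the polar body.

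The Rogers--Shephard inequality \cite{RS} gives $\vol(\mc G-\mc G)\le4^p\vol\mc G$. The volumes of a centered cross-polytope and its polar have product $4^p/p!$, so \eqref{eq:cross} gives $\vol\mc M\cdot\vol\mc M^\circ\ge c_p$. Thus
\begin{equation}\label{eq:G}
\vol\mc G\ge c_pt^p/\vol\mc M.
\end{equation}

Consider the probability density proportional to $e^{-d(\xi)/t}$. It is bounded by $e/\vol\mc G$. Let $\mu(\theta)$ be its mean and $\Sigma(\theta)\succ0$ its covariance. By Markov's inequality, the ellipsoid $(\xi-\mu)\tr\Sigma^{-1}(\xi-\mu)\le2p$ has probability at least $1/2$. Its volume is therefore at least $\vol\mc G/(2e)$, so
\begin{equation}\label{eq:cov}
\det\Sigma(\theta)\ge c_p(\vol\mc G)^2.
\end{equation}

The smooth function
\[
\theta\mapsto t\log\int e^{(\xi\tr\theta-F^*(\xi))/t}\,d\xi
\]
has gradient $\mu$ and Hessian $\Sigma/t\succ0$. So $\mu$ maps $\reals^p$ injectively into $\Lambda\ball$, and a change of variables gives $\int\det(\Sigma/t)\,d\theta\le\vol(\Lambda\ball)$. Substituting \eqref{eq:G} and \eqref{eq:cov} completes the proof.
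\end{proof}

\begin{theorem}\label{thm:size}
Under the jump condition, the number of cells returned by Algorithm~\ref{alg} is at most
\begin{equation}\label{eq:size}
C_p\,\bar N^{p^3+1}(N\kappa)^{p/2}.
\end{equation}
The number of convex programs solved is at most $C_pN\log(2\kappa)$ times this bound.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:patch}(b), the Cauchy--Schwarz inequality on $2\ball$ and Lemma~\ref{lem:vol}, a cover of level $t\le L$ has at most $C_p(\Lambda/t)^{p/2}$ patches. For $t=\eta$, this is at most $C_p(2^sN)^{p/2}$.

By Lemma~\ref{lem:patch}(c), each patch is cut by $2^{\mc O(p^2)}$ hyperplanes into $2^{\mc O(p^3)}$ pieces. Each piece gives at most $N$ blocks, and each block has $k\le2\bar N+2^{\mc O(p^2)}$. By Lemma~\ref{lem:witness}, the number of simplices arising from one patch is at most
\begin{equation}\label{eq:perpatch}
2^{\mc O(p^5)}\bar N^{p^3+1}.
\end{equation}
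Since $2^s\le4\kappa$, we obtain \eqref{eq:size}. A trial solves at most $C_pN$ programs per patch and per simplex, and at most $k^p$ per block. Summing over the $s+1$ trials of each stage gives the last claim.
\end{proof}

If $V^*$ is $L$-Lipschitz with $L\ge\epsilon_0$, then $(L,\epsilon_0)$ is admissible and $\kappa\le L/\epsilon_0$. The individual $V_\delta^*$ may still have unbounded slopes and domains that merely touch.

To compare with \cite{MA}, let $\er=0$ and let $\psi$ be the condition number defined there, at tolerance $\ea/3$. Within distance $1/\psi$ of any $\theta'$, some commutation is $\ea/3$-suboptimal and its cost varies by less than $\ea/3$. Thus $V^*(\theta)\le V^*(\theta')+2\ea/3$ within that distance. Subdividing a segment gives, for all $\theta,\theta'\in\Theta$,
\[
V^*(\theta)\le V^*(\theta')+\tfrac23\ea\big(1+\psi\|\theta-\theta'\|\big).
\]
So $\kappa\le\max\{3,2\psi\}$. For fixed $p$ and $\bar N$, the bound $\psi^{\mc O(p^2)}$ improves to $\mc O(\psi^{p/2})$. The bound of \cite{MA} does not involve $N$, but Theorem~\ref{thm:sharp} shows that a bound in terms of $\kappa$ must.

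\begin{theorem}\label{thm:eval}
The law \eqref{eq:law} can be evaluated in $p^{\mc O(1)}\log(\bar N\kappa)+\mc O(np)$ arithmetic operations, using a search structure of size at most $C_p\bar N^{C_p}\kappa^{p/2}$.
\end{theorem}
\begin{proof}
In an arrangement of $k\ge2$ hyperplanes in $\reals^p$, the face containing a point can be found in $p^{\mc O(1)}\log k$ operations, with storage polynomial in $k$ for fixed $p$ \cite{Meiser,EHKS}. Applied to the facet hyperplanes of a list of polytopes, this selects a member of the list that contains the point.

The cover of level $2^\tau\eta\ge\Lambda$ has $2^{\mc O(p^2)}$ patches by Lemma~\ref{lem:patch}(a). Select one that contains $\theta$. Given such a patch of level $2t$, select one of level $t$ from the $2^{\mc O(p^2)}$ that meet it. After $\tau=\mc O(\log(\bar N\kappa))$ steps, we reach a patch $\mc B_i$ of level $\eta$. Every cell containing $\theta$ arises from a patch that meets $\mc B_i$. By \eqref{eq:perpatch}, one more query finds such a cell in $p^{\mc O(1)}\log\bar N$ operations. Its stored affine law is evaluated in $\mc O(np)$ operations.

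Each patch needs at most $C_p\bar N^{C_p}$ storage. The patch counts for levels $t\le L$ are bounded by a geometric series with sum $C_p(N\kappa)^{p/2}$. By Lemma~\ref{lem:patch}(a), the remaining levels have at most $C_pN^p$ patches in total.
\end{proof}

Finally, we show that the exponent $p/2$ is optimal and determine the effect of $N$ at high accuracy. Let $P^*(\epsilon)$ be the least number of certified cells that partition $\Theta$ when $\ea=\epsilon$ and $\er=0$. The proof uses cells adapted to the Hessian, a standard device for smooth functions (see, e.g., \cite{MC}).

\begin{theorem}\label{thm:sharp}
Let $L>0$. If $V^*$ is $L$-Lipschitz on $\Theta$, then
\begin{equation}\label{eq:upper}
\limsup_{\epsilon\downarrow0}\,(\epsilon/L)^{p/2}P^*(\epsilon)\le C_p\sqrt N.
\end{equation}
Conversely, for all $p$, $N$ and $L$ there is a mixed-integer second-order cone program with at most $N$ commutations and $L$-Lipschitz $V^*$ such that, for every $\epsilon>0$,
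\begin{equation}\label{eq:lower}
P^*(\epsilon)\ge c_p\sqrt N\,(L/\epsilon)^{p/2}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\epsilon\le L$, and use the admissible pair $(2L,\epsilon)$ in Steps 1--3. The convex functions
\[
\tilde V_\delta(\theta)\triangleq U_\delta(\theta)-\epsilon=\min_{\theta'\in\Theta}\{V_\delta^*(\theta')+2L\|\theta-\theta'\|\}
\]
do not depend on $\epsilon$. Since $V^*$ is $L$-Lipschitz, $\min_\delta\tilde V_\delta=V^*$ on $\Theta$.

Tile $\reals^p$ by cubes of side $r=\sqrt{\epsilon/L}$. For each cube $\mc Z$, let $\lambda_\epsilon(\mc Z)$ be the least number of certified cells that partition $\mc Z\cap\Theta$, or zero if this set has empty interior. Regarding $\lambda_\epsilon$ as a step function, we have
\begin{equation}\label{eq:step}
(\epsilon/L)^{p/2}P^*(\epsilon)\le\int\lambda_\epsilon\,d\theta.
\end{equation}

\emph{A mean-square bound.} The trial on $\mc X=\mc Z\cap\Theta$ succeeds, as in the proof of Theorem~\ref{thm:conv}. Let $\mc Z^+$ be the concentric cube of side $3r$. Lemma~\ref{lem:patch}(b), the Cauchy--Schwarz inequality and \eqref{eq:perpatch}, with $\bar N+2p$ in place of $\bar N$, give
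\[
\lambda_\epsilon(\mc Z)^2\le Ar^p\int_{\mc Z^+}(\vol\mc M_\epsilon(\theta))^{-2}d\theta,
\]
where $A$ depends only on $p$ and $\bar N$. Multiply by $r^p$, sum over the cubes and apply Lemma~\ref{lem:vol}. This yields
\begin{equation}\label{eq:L2}
\int\lambda_\epsilon^2\,d\theta\le C_pAr^{2p}(\Lambda/\epsilon)^p\le A',
\end{equation}
with $A'$ independent of $\epsilon$.

\emph{A pointwise bound.} By Alexandrov's theorem \cite[Section~6.4]{EG}, every $\tilde V_\delta$ has a second-order Taylor expansion almost everywhere. At a density point of $\{\tilde V_\delta=\tilde V_{\delta'}\}$ where both expansions exist, they coincide, because every direction is a limit of directions into that set. Hence, at almost every interior point $\theta$ of $\Theta$, all the $\tilde V_\delta$ that attain the minimum share one expansion $q$, with Hessian $H\succeq0$. Then $q$ is also the expansion of $V^*$, so $\|\nabla q(\theta)\|\le L$.

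Fix such a $\theta$ and a minimizing $\delta$. We claim that $\tilde V_\delta=V_\delta^*$ near $\theta$. If they differ at $y\in\Theta$, the minimum defining $\tilde V_\delta(y)$ is attained at some $y'\ne y$, and $\tilde V_\delta(y)\ge\tilde V_\delta(y')+2L\|y-y'\|$. Every subgradient at $y$ then has norm at least $2L$. But these subgradients tend to $\nabla q(\theta)$ as $y\to\theta$ \cite[Section~24]{Rock}, which proves the claim.

For small $\epsilon$, the cube $\mc Z$ containing $\theta$ therefore lies in $\Theta$, and both $V^*$ and $V_\delta^*$ differ from $q$ by less than $\epsilon/4$ on it. Cut $\mc Z$ by a grid aligned with orthonormal eigenvectors of $H$, with spacing $\sqrt{\epsilon/(p(L+\zeta_i))}$ for the eigenvalue $\zeta_i$. Triangulate each piece into at most $C_p$ simplices. At a point $y=\sum_j\alpha_jv_j$ of such a simplex, the interpolation error of $q$ is
\[
\tfrac12\sum\nolimits_j\alpha_j(v_j-y)\tr H(v_j-y)\le\epsilon/2.
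\]
So $\bar V_\delta-V^*<\epsilon$, and all these cells are certified. Counting them gives
\begin{equation}\label{eq:point}
\limsup_{\epsilon\downarrow0}\lambda_\epsilon(\theta)\le C_p\sqrt{\det(I+H/L)}.
\end{equation}

\emph{Integration.} The $\lambda_\epsilon$ are supported in a fixed bounded set and tend to zero outside $\Theta$. For $B>0$ we have $\lambda_\epsilon\le\min\{\lambda_\epsilon,B\}+\lambda_\epsilon^2/B$. Apply the reverse Fatou lemma to the first term and \eqref{eq:L2} to the second, and let $B\to\infty$. By \eqref{eq:point} and the Cauchy--Schwarz inequality,
\[
\limsup_{\epsilon\downarrow0}\int\lambda_\epsilon\le
C_p\Big(\sum_\delta\int_\Theta\det\big(I+\nabla^2\tilde V_\delta/L\big)\Big)^{1/2}.
\]
For a convex function, the integral of the Hessian determinant over a set is at most the volume of the subgradient image of that set \cite[Section~4]{McCann}. On $\Theta$, the subgradients of $\|\theta\|^2/2+\tilde V_\delta/L$ lie in $3\ball$. Each of the $N$ integrals is thus at most $C_p$, and \eqref{eq:step} gives \eqref{eq:upper}.

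\emph{Lower bound.} Let $k$ be the largest power of two with $k^p\le N$. Divide $\Theta=[0,p^{-1/2}]^p$ into $k^p$ equal cubes, whose centers $z_\delta$ can be written as an affine function of a binary vector $\delta$. Minimize $x\in\reals$ subject to
\[
\|\theta-z_\delta\|_\infty\le\frac1{2k\sqrt p},\qquad Lk\|\theta-z_\delta\|^2\le x.
\]
The quadratics agree on shared faces, and each has gradient norm at most $L$ on its cube. So $V^*$ is $L$-Lipschitz. A certified cell lies in one cube. At the midpoint of an edge of length $d$, we have $\bar V_\delta-V^*=Lkd^2/4<\epsilon$. Each cell therefore has volume at most $(4\epsilon/(Lk))^{p/2}$. Since $k^p>2^{-p}N$, this proves \eqref{eq:lower}.
\end{proof}

In the last program, $\kappa\le L/\epsilon$ for $\epsilon\le L$, so the exponent of $\kappa$ in \eqref{eq:size} cannot be lowered. Its cost is linear, so any feasible affine law on a simplex costs at least $\bar V_\delta$. The lower bound therefore applies to every $\epsilon$-suboptimal law that is affine on each simplex, however it is certified.

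\section{Examples}\label{sec:ex}

Two examples show that Theorem~\ref{thm:conv} covers strictly more problems than the overlap condition. In both, $f\equiv0$. Thus $V^*\equiv0$, $\kappa=1$, and the first trial of Algorithm~\ref{alg} succeeds.

\emph{A mode boundary.} Let $\Theta=[0,1]$, fix $a\in(0,1)$, and impose $\delta a\le\theta\le a+\delta(1-a)$. The two commutations are feasible on $[0,a]$ and $[a,1]$, so the overlap is zero. For $a=1/3$, bisection never terminates, because one interval always contains $a$ in its interior. For $a=1/2$, it terminates after one split. In particular, the necessity half of \cite[Theorem~3]{MA} does not hold as stated. Zero overlap arises in the same way in hybrid MPC whenever the first mode is determined by the region containing the state and a region boundary crosses the interior of $\Theta$.

\emph{Curved feasible sets.} Let $\Theta$ be an equilateral triangle with unit sides and vertices $v_1,v_2,v_3$. Let the commutation choose an index $i$ and impose $\|\theta-v_i\|\le1/\sqrt3$. The three discs cover $\Theta$, and the centroid is an extreme point of each. It must therefore be a vertex of every feasible simplex that contains it. Bisection creates only vertices with dyadic barycentric coordinates, so it never terminates. Inner polygonal approximations of the discs also fail, however accurate, unless they include this exact point. By Lemma~\ref{lem:witness}, Step 3 finds it as a witness.

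\section{Conclusion and Future Work}\label{sec:end}

A multiparametric MICP has a certified simplicial solution exactly when the jumps of its optimal cost are smaller than the tolerance. Algorithm~\ref{alg} finds one in every such case, with a cell count that is independent of the overlap and has the optimal exponent in $\kappa$.

These results are theoretical. The algorithm enumerates the feasible commutations, and we have not implemented it. Its factor $\bar N^{\mc O(p^3)}$ is far above the factor $\sqrt N$ that Theorem~\ref{thm:sharp} gives asymptotically for the smallest partition, and reducing it is the main open problem. A second question concerns laws that break ties on shared faces, as exact mixed-integer linear solutions do. Such laws can follow larger jumps along flat boundaries, and they lie outside the closed-cell setting of \cite{MA} and of this paper.

\end{document}
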